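# STRATIFY AND REACH: LOWER-TAIL COMPARISONS FOR COVERAGE AND MATROID RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stratifying a batch never lowers the expected number of distinct successful categories. A design campaign, however, often draws one batch and needs that batch to reach a target. We compare the probabilities of doing so, for independent draws from finitely many outcomes and any statistic given by a matroid rank. Suppose the target is at least 5/2 below the IID mean, or IID sampling with two fewer draws misses it with probability at most 1/150. Then refining an equal-probability stratification never lowers the probability of reaching it. Up to an additive constant in the threshold, this extends the theorems of Hoeffding and Gleser from Bernoulli sums to all matroids. We also prove two sharp concavity theorems. For Poisson batches, the probability of reaching rank $j$ is concave in the intensities wherever the mean rank is at least $j-1$, and this boundary is exact for category coverage. For IID batches of size $M\ge j$, the inverse binomial tail of that probability is concave in the sampling law, with equality for coin flips.

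## 1 INTRODUCTION

Generative design pipelines are judged by how many different successful candidates they produce within a fixed budget. S³-Scaffold (Anonymous, 2027) addresses this with EMPS, which draws one protein backbone from each of 100 equal-probability strata. For fixed categories and before resampling, its authors prove that joint stratification is at least as good as single-axis stratification, which is at least as good as IID sampling. The comparison holds for expected coverage and for increasing concave utilities of coverage.

A laboratory that needs 30 distinct scaffolds asks whether it is more likely to get them. Two obstacles separate this question from the known guarantee. **Nonconcave utility:** the indicator of reaching a target is not concave, and stratification can hurt targets above the mean. **Dependent contributions:** the value of one draw depends on all the others. Hoeffding (1956) and Gleser (1975) settled the question for success counts, where that dependence is absent.

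We treat both obstacles through the curvature of the target probability. Stratifying two slots helps whenever a second difference, averaged over the other slots, is nonpositive. We bound that second difference by a multiple of the squared first difference, with a coefficient that changes sign near the centre of the distribution.

All results concern finitely many outcomes and statistics given by matroid ranks. We make three contributions:

- **Coverage ordering in probability.** Refining a stratification with independent slots never hurts a target at least 5/2 below the IID mean. The same holds for a target that $M-2$ IID draws miss with probability at most 1/150 (Theorem 1).
- **The exact threshold for Poisson batches.** The probability of reaching rank $j$ is concave on the region where the mean is at least $j-1$. For coverage, the curvature bound is attained at every positive intensity (Theorem 2).
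- **The sharp inequality for IID batches.** Every attainable rank target behaves like a binomial threshold whose effective success rate is concave in the sampling law (Theorem 3).

## 2 RELATED WORK

**Stratification and batch coverage.** Classical guarantees concern variance (McKay et al., 1979). Anonymous (2027, Theorem 2 and Appendix E.9) compare concave utilities of coverage by averaging the laws of two slots at a time. We use their reduction, but the required sign no longer holds for each realization of the other slots.

**Heterogeneous Bernoulli trials.** For a sum of independent Bernoulli variables with mean $m$, equal success probabilities minimize the probability of reaching $j\le m$ (Hoeffding, 1956). This probability is monotone under majorization for $j\le m-1$ (Gleser, 1975). Darroch (1964) and Jogdeo & Samuels (1968) locate the mode and median. Our results give matroid counterparts of the lower-tail parts of these statements.

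**Log-concavity for matroids.** Matroid generating polynomials are log-concave (Anari et al., 2018; Brändén & Huh, 2020). The closest result for sampled rank is due to Kovačević (2026), who shows that the $M$-th root of an IID rank tail is concave. Root concavity does not determine the sign that stratification needs, and Theorem 3 strengthens it. Our mixing lemma adapts the shared-derivative argument used in this literature to add two log-concave polynomials. The high-confidence case of Theorem 1 also uses an inequality of Gurvits (2009).

**Gaussian concavity.** Ehrhard (1983) improved Gaussian log-concavity by replacing the logarithm with the normal quantile. Kwapień (1994) used this to compare means and medians, and Fogarty (2026) used it for Gaussian comparisons above the median. These are continuous counterparts of Section 3.3. Our methods also draw on the two-point approach of Bobkov (1997) and the maximum-principle approach of Borell (2003).

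## 3 METHOD

### 3.1 The batch-target problem

Let $\Omega$ be a finite set of outcomes, and identify a multiset with a vector $S\in\mathbb N^\Omega$. Call $K:\mathbb N^\Omega\to\mathbb N$ a *rank statistic* if, for every finite list $x_1,\dots,x_n$, the map $I\mapsto K(\sum_{i\in I}e_{x_i})$ is a matroid rank function. Examples include:

- the success count $\sum_xS_x$;
- category coverage $\sum_x\min(S_x,1)$;
- filled quotas $\sum_x\min(S_x,b_x)$, with integers $b_x\ge0$;
- the dimension spanned by sampled vectors;
- the size of a spanning forest of sampled edges.

A *draw law* is a vector $q\in\mathcal P=\{q\ge0:|q|\le1\}$, where $|q|=\sum_xq_x$. With probability $1-|q|$ the draw is blank and contributes nothing.

A *design* $\mathbf q=(q_1,\dots,q_M)$ makes one independent draw from each $q_i$. For an integer target $j\ge1$, write
$$Z(\mathbf q)=\Pr\nolimits_{\mathbf q}(K\ge j).$$
We say that $\mathbf q$ *refines* $\mathbf r$ if $\mathbf r$ is obtained by partitioning the slots and replacing each law by its block average. Every design refines the IID design $\mu^M$ with the same average $\mu$.

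### 3.2 Difference operators and pair averaging

For functions on multisets, define the commuting operators
$$\Delta_xF(S)=F(S+e_x)-F(S),\qquad \Delta_u=\sum_xu_x\Delta_x,\qquad T_q=1+\Delta_q .$$
Thus $T_q$ averages over one additional draw. For $\bar q=(q+q')/2$ and $d=(q-q')/2$,
$$T_qT_{q'}F-T_{\bar q}^2F=-\Delta_d^2F. \tag{1}$$

### 3.3 Coverage ordering in probability

**Theorem 1 (Refinement).** *Let $K$ be a rank statistic, $\mu\in\mathcal P$, $M\ge3$ and $j\ge1$. Assume at least one of*
$$\text{(a)}\quad j\le\mathbb E_{\mu^M}K-\tfrac52,\qquad\qquad \text{(b)}\quad \Pr\nolimits_{\mu^{M-2}}(K<j)\le\tfrac1{150}.$$
*If $\mathbf q$ and $\mathbf r$ are designs with $M$ slots and average $\mu$, and $\mathbf q$ refines $\mathbf r$, then*
$$Z(\mathbf q)\ge Z(\mathbf r)\ge Z(\mu^M).$$

The constants do not depend on the batch size, the outcome probabilities or the matroid. Condition (b) can apply to targets above the mean, such as collecting every category or connecting a graph.

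The proof uses two propositions. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set $\kappa(f)=-v/\varphi(v)$, where $v=\Phi^{-1}(f)$.

**Proposition 1 (Curvature).** *Let $X$ be the multiset produced by any design, and let $F(S)=\Pr(K(S+X)\ge j)$ for a rank statistic $K$. Wherever $0<F<1$,*
$$\Delta_u^2F\le\kappa(F)(\Delta_uF)^2\qquad\text{for all }u\in\mathbb R^\Omega. \tag{2}$$
*In particular, $\Delta_u^2F\le0$ wherever $F\ge1/2$.*

**Proposition 2 (Mean and median).** *For any design and rank statistic, $\mathbb EK\ge j+\frac12$ implies $\Pr(K\ge j)\ge\frac12$.*

By (1) and (2), stratifying two slots cannot hurt if the other slots already reach the target with probability at least 1/2. Appendix B shows that either hypothesis of Theorem 1 ensures this for every design with average $\mu$.

### 3.4 The exact threshold for Poisson batches

A *Poisson batch* with intensities $\lambda\in[0,\infty)^\Omega$ contains independent $\mathrm{Poisson}(\lambda_x)$ numbers of copies of each $x$. Write $Z(\lambda)=\Pr(K\ge j)$ and $m(\lambda)=\mathbb EK$.

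**Theorem 2 (Mean threshold).** *For every rank statistic and every $\lambda$ with $0<Z(\lambda)<1$,*
$$\nabla^2Z\ \preceq\ \frac{j-1-m}{\operatorname{Cov}(K,\mathbf 1\{K\ge j\})}\ \nabla Z\,\nabla Z^\top. \tag{3}$$
*Consequently, $Z$ is concave on the convex set $\{m\ge j-1\}$.*

*For category coverage with $j\le|\Omega|$ and all $\lambda_x>0$, equality holds in (3) in the direction $(1-e^{-\lambda_x})_x$. In that case $\nabla^2Z\preceq0$ if and only if $m\ge j-1$.*

**Remark 1.** By (1), this is an exact criterion for stratifying two draws added to such a coverage batch: no stratification of them hurts precisely when $m\ge j-1$. The criterion reaches beyond Proposition 1. When collecting all of $N$ equally likely categories, it applies already at $Z=(1-1/N)^N<1/e$.

### 3.5 The sharp inequality for IID batches

Let $B_{M,j}(t)=\Pr(\mathrm{Bin}(M,t)\ge j)$.

**Theorem 3 (Effective success rate).** *For every rank statistic and $1\le j\le M$, the function*
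$$p\ \longmapsto\ B_{M,j}^{-1}\big(\Pr\nolimits_{p^M}(K\ge j)\big)$$
*is concave on $\mathcal P$.*

**Remark 2.** For the success count, this function is $|p|$. Any increasing transform that makes all these tail probabilities concave is therefore a concave function of $B_{M,j}^{-1}$. Theorem 3 is thus the strongest statement of its form for each $M$ and $j$. The case $j=M$ recovers root concavity of basis polynomials.

## 4 APPLICATIONS AND COUNTEREXAMPLES

### 4.1 Stratified generation and selection

Consider EMPS under the matched-reference assumptions of Anonymous (2027), with finitely many fixed categories. The joint design refines both single-axis designs. Under (a) or (b), Theorem 1 gives
$$\Pr(K_{\rm Joint}\ge j)\ge\Pr(K_A\ge j)\ge\Pr(K_{\rm IID}\ge j)$$
for either single axis $A$. If IID coverage averages 50 categories, the ordering holds for every target up to 47.

The theorem also applies conditionally on a scored parent pool. Stratified resampling selects parents using one independent uniform variable in each of $M$ equal intervals. With independent continuations, it refines multinomial resampling.

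### 4.2 Role of the hypotheses

**Targets above the mean.** Take the success count with $n$ sure successes and $n$ sure blanks. The target $n+1$ is never reached, while its IID probability tends to 1/2. So (a) is optimal up to an additive constant.

**Spare draws.** Take the success count with $j=M$, and let exactly one slot be blank with probability $\varepsilon$. Then $Z(\mathbf q)=1-\varepsilon<(1-\varepsilon/M)^M$. High IID confidence with no spare draws is insufficient.

**General similarity scores.** Call two outputs similar exactly when they come from different strata, and count the largest pairwise dissimilar subset. A stratified batch scores 1. For $j=2$ and large $M$, the analogues of (a) and (b) both hold, so the rank assumption cannot be dropped.

## 5 DISCUSSION

We do not claim that 5/2 and 1/150 are optimal. Extending (3) to arbitrary designs would give Gleser's constant 1 in place of 5/2. Our proof of (3) uses a correlation inequality that can fail when outcomes compete for one slot, and we leave this extension open. The results do not cover systematic resampling or pool-dependent Foldseek clustering.

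## 6 CONCLUSION

For rank statistics and independent slots, the benefit of stratification extends from expectations to the probability of reaching any target satisfying (a) or (b). The curvature behind this comparison has sharp forms for Poisson and IID batches.

**Appendix guide.** Appendix A proves the mixing lemma and Proposition 1. Appendix B proves Proposition 2 and Theorem 1. Appendices C and D prove Theorems 2 and 3. Auxiliary letters are local to each proof.

## A CURVATURE UNDER INDEPENDENT DRAWS

### A.1 Deterministic batches

**Lemma 1.** *Let $(w_k)$ be nondecreasing and $F=w_K$. At $S$, put $k=K(S)$, $U=\{x:K(S+e_x)=k+1\}$ and $u(U)=\sum_{x\in U}u_x$. Then*
$$\Delta_uF=(w_{k+1}-w_k)\,u(U),\qquad \Delta_u^2F\le(w_{k+2}-2w_{k+1}+w_k)\,u(U)^2 .$$

*Proof.* The first identity is immediate. By submodularity, $\Delta_x\Delta_yF=0$ unless $x,y\in U$. On $U$, write $x\sim y$ if $K(S+e_x+e_y)=k+1$. Then
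$$\Delta_x\Delta_yF=w_{k+2}-2w_{k+1}+w_k-(w_{k+2}-w_{k+1})\mathbf 1\{x\sim y\}.$$
The relation $\sim$ is parallelism after contracting $S$, so it is symmetric and transitive. Its indicator matrix is a direct sum of all-ones blocks and a zero block, and is therefore positive semidefinite. ∎

### A.2 Mixing two draw laws

**Lemma 2.** *Let $F$ be nondecreasing, let $q_0,q_1\in\mathcal P$, and put $q_s=(1-s)q_0+sq_1$. At a fixed multiset, set $f_s=T_{q_s}F$, $\tau=T_{q_0}T_{q_1}F$ and $\delta_s=\tau-f_s\ge0$. Suppose that real numbers $k_s$ satisfy $1+k_s\delta_s>0$ and that*
$$\eta_s=\frac{k_s}{1+k_s\delta_s}$$
*is concave on $[0,1]$. If*
$$\Delta_u^2T_{q_s}F\le k_s(\Delta_uT_{q_s}F)^2\qquad\text{for all }u$$
*holds at $s=0$ and $s=1$, then it holds for all $s\in[0,1]$.*

*Proof.* Fix $u$. Put $a_s=\Delta_uT_{q_s}F$, $b_s=\Delta_u^2T_{q_s}F$ and $c=\Delta_uT_{q_0}T_{q_1}F$. Define
$$\Psi_s=\inf_{z\in\mathbb R}\big\{k_s(a_s+z\delta_s)^2-2z(c-a_s)+z^2\delta_s\big\}.$$
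Completing the square gives
$$\Psi_s=c^2\eta_s+\inf_{z\in\mathbb R}\big\{z^2\delta_s-2z(c-a_s)\big\}.$$
For $\delta_s>0$, both sides equal $c^2\eta_s-(c-a_s)^2/\delta_s$. For $\delta_s=0$, both equal $k_sc^2$ if $a_s=c$ and $-\infty$ otherwise. Since $a_s$ and $\delta_s$ are affine, $\Psi_s$ is concave.

Apply the hypothesis at $s=0$ to $u+zq_1$. We have
$$\Delta_{q_1}T_{q_0}F=\delta_0,\qquad \Delta_u\Delta_{q_1}T_{q_0}F=c-a_0,$$
and monotonicity gives
$$\Delta_{q_1}^2T_{q_0}F=\Delta_{q_1}T_{q_1}T_{q_0}F-\delta_0\ge-\delta_0.$$
Hence $b_0\le\Psi_0$. Symmetrically, $b_1\le\Psi_1$. Since $b_s$ is affine, $b_s\le\Psi_s$. Taking $z=0$ gives $\Psi_s\le k_sa_s^2$. ∎

### A.3 Proof of Proposition 1

Call $F$ *admissible* if it is nondecreasing, takes values in $(0,1)$, and satisfies (2) everywhere.

**Closure under one draw.** Let $I=\varphi\circ\Phi^{-1}$, so that $\kappa=I'/I$ and $II''=-1$. For $0<f\le\tau<1$, concavity of $I$ gives
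$$L(f):=I(f)+I'(f)(\tau-f)\ge I(\tau)>0.$$
Direct calculation yields
$$1+\kappa(f)(\tau-f)=\frac LI,\qquad \frac{\kappa(f)}{1+\kappa(f)(\tau-f)}=\frac{I'}L,\qquad \Big(\frac{I'}L\Big)'=-\frac1{L^2}.$$
Because $L'=I''(f)(\tau-f)\le0$, the function $I'/L$ is concave. Lemma 2 therefore applies with $k_s=\kappa(f_s)$.

For admissible $F$, the set of $q$ with $T_qF$ admissible is thus convex. It contains $0$ and every $e_x$, so it equals $\mathcal P$.

**Initialization.** Fix $0<\varepsilon<1/2$. Set $w_k=1-\varepsilon$ for $k\ge j$ and $w_{j-1}=\varepsilon$. Since $\kappa(0+)=\infty$, we can successively choose $w_k\in(0,w_{k+1})$, for $k=j-2,\dots,0$, with $\kappa(w_k)(w_{k+1}-w_k)^2\ge1$.

By Lemma 1, $w_K$ is admissible. Hence so is $T_{q_1}\cdots T_{q_M}w_K$. Letting $\varepsilon\to0$ proves (2). Where $F=1$, all differences vanish by monotonicity. ∎

## B COVERAGE ORDERING IN PROBABILITY

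### B.1 Proof of Proposition 2

For $k\in\mathbb Z$, let $F_k=\Pr(K\ge j-k)$ and $\delta_k=F_{k+1}-F_k$. Suppose $F_0<1/2$. We show that $\mathbb EK<j+\frac12$. This is clear if $F_0=0$, so assume $F_0>0$.

Adjoin a new outcome, each copy of which raises $K$ by one. The result is still a rank statistic. Applying (2) in that direction gives
$$\delta_{k+1}\le\delta_k\big(1+\kappa(F_k)\delta_k\big)\qquad\text{whenever }0<F_k<1. \tag{4}$$
For these $k$ we have $\delta_k>0$, since otherwise the sequence would never reach 1. Also $1+\kappa(F_k)\delta_k>0$, by strict concavity of $I$.

Define
$$L_k=\sum_{i<k}F_i-F_k,\qquad R_k=\sum_{i\ge k}(1-F_i).$$
Then $\mathbb EK-j=F_0+L_0-R_0$. With $v=\Phi^{-1}(f)$, put
$$g(f)=\varphi(v)\big(\varphi(v)+vf\big),\qquad h(f)=\varphi(v)\big(\varphi(v)-v(1-f)\big),\qquad h(1)=0.$$
Both functions are nonnegative, and $g\le h$ on $(0,\frac12]$. Differentiation gives
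$$g'=f+\kappa g,\qquad g''=2\kappa f,\qquad h'=-(1-f)+\kappa h,\qquad h''=-2\kappa(1-f).$$

**Lower side.** On $(0,\frac12]$, the Mills bound gives $0\le\kappa f\le1$. For $f+\delta\le\frac12$, convexity of $g$ yields
$$g(f+\delta)\ge g+g'\delta\ge(g+f\delta-\delta^2)(1+\kappa\delta).$$
We claim that $L_k\delta_k\le g(F_k)$ for all $k\le0$ with $F_k>0$. The claim is trivial when $L_k\le0$, which includes the first such index. If $L_{k+1}>0$, then (4) and $L_{k+1}=L_k+F_k-\delta_k$ give, inductively,
$$L_{k+1}\delta_{k+1}\le\big(g(F_k)+F_k\delta_k-\delta_k^2\big)\big(1+\kappa(F_k)\delta_k\big)\le g(F_{k+1}).$$

**Upper side.** The function $h''$ is increasing. Indeed, its derivative in $v$ is $2\mathbb E(G-v)_+^2/\varphi(v)$ for a standard normal $G$. Taylor's formula gives
$$h(f+\delta)\ge\big(h-(1-f)\delta\big)(1+\kappa\delta).$$
We claim that $R_k\delta_k\ge h(F_k)$ for $k\ge0$. Both sides vanish when $F_k=1$. Otherwise, (4) and backward induction give
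$$R_{k+1}\delta_k\big(1+\kappa(F_k)\delta_k\big)\ge h(F_{k+1})\ge\big(h(F_k)-(1-F_k)\delta_k\big)\big(1+\kappa(F_k)\delta_k\big).$$
Cancel the positive factor and use $R_k=R_{k+1}+1-F_k$.

The two claims give $L_0\delta_0\le g(F_0)\le h(F_0)\le R_0\delta_0$. Hence $\mathbb EK-j\le F_0<\frac12$. ∎

### B.2 High-confidence targets

**Lemma 3.** *If a design $\mathbf q$ has $n$ slots and average $\nu$, and $Z(\nu^n)\ge19/20$, then $Z(\mathbf q)\ge1/2$.*

We use two published results.

- If $D\subset\mathbb N^d$ is M-convex, then $\sum_{\alpha\in D}z^\alpha/\alpha!$ is strongly log-concave, and remains so after any nonnegative linear substitution (Brändén & Huh, 2020, Theorems 3.10, 2.10 and 2.30).
- If $P$ is strongly log-concave and homogeneous of degree $n$ in $n$ variables, its coefficient of $x_1\cdots x_n$ is at least $(n!/n^n)\inf_{x>0}P(x)/\prod_ix_i$ (Gurvits, 2009, Theorem 3.5).

*Proof.* Treat the blank as an outcome of rank zero. The set $D=\{\alpha:|\alpha|=n,\ K(\alpha)\ge j\}$ is M-convex. To see this, take $n$ copies of each outcome, truncate their matroid to rank $j$, and elongate it to rank $n$. Then $D$ is obtained from its bases by aggregating copies, which preserves M-convexity.

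Generate the IID batch by choosing independent uniform indices $I_1,\dots,I_n$ and drawing from $q_{I_1},\dots,q_{I_n}$. The polynomial
$$P(x)=\mathbb E\Big[\mathbf 1\{K\ge j\}\prod_kx_{I_k}\Big]=n!\sum_{\alpha\in D}\frac{(\sum_ix_iq_i/n)^\alpha}{\alpha!}$$
is strongly log-concave. Its coefficient of $x_1\cdots x_n$ is $(n!/n^n)Z(\mathbf q)$. Hence
$$Z(\mathbf q)\ge\inf_{\sum_ia_i=0}\mathbb E\big[e^Y\mathbf 1\{K\ge j\}\big],\qquad Y=\sum_ka_{I_k}.$$

Put $\sigma^2=\sum_ia_i^2$. Then $\mathbb EY=0$, $\mathbb EY^2=\sigma^2$, $|\mathbb EY^3|\le\sigma^3$ and $\mathbb EY^4\le4\sigma^4$. For $V=1+Y$ and $s^2=\mathbb EV^2=1+\sigma^2$,
$$\mathbb EV^4\le1+6\sigma^2+4\sigma^3+4\sigma^4\le5s^4 .$$
Hölder's inequality gives $\mathbb E|V|\ge s/\sqrt5$. Since $e^Y\ge V_+$, Cauchy–Schwarz yields
$$\mathbb E\big[e^Y\mathbf 1\{K\ge j\}\big]\ge\frac{1+\mathbb E|V|}2-\frac s{\sqrt{20}}\ge\frac12. \qquad∎$$

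### B.3 Proof of Theorem 1

Within a block, repeatedly average the two laws farthest apart. The sum of squared distances to the block mean decreases geometrically, so the laws converge to that mean. By continuity, it suffices to compare designs that differ by one pair averaging.

Take any design with average $\mu$ and delete any two slots. We show that the remaining slots reach $j$ with probability at least 1/2.

Assume (a). Lemma 1 gives $\Delta_d^2K\le0$. By (1) and pair averaging, the full design has mean at least $\mathbb E_{\mu^M}K$. Deleting two draws lowers $K$ by at most two. The remaining mean is at least $j+\frac12$, and Proposition 2 applies.

Assume (b), and let $\nu$ be the average of the remaining laws. The law $\mu$ is a mixture giving weight $1-2/M$ to $\nu$. Therefore
$$\Pr\nolimits_{\nu^{M-2}}(K<j)\le\frac{(1-2/M)^{-(M-2)}}{150}\le\frac{e^2}{150}<\frac1{20},$$
and Lemma 3 applies.

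In either case, Proposition 1 and (1) show that averaging the two deleted laws cannot increase $Z$. Averaging preserves $\mu$, so the argument can be repeated from $\mathbf q$ to $\mathbf r$ and from $\mathbf r$ to $\mu^M$. ∎

## C THE EXACT THRESHOLD FOR POISSON BATCHES

Call a draw with law $se_x$ a *coin*. Let $X$ be the multiset produced by finitely many independent coins. Independently, let $\xi$ be the difference of two independent $\mathrm{Poisson}(\varepsilon)$ variables. Put $W=K(S+X)+\xi$ and $F(S)=\Pr(W\ge j)\in(0,1)$.

We prove, by induction on the number of coins, that for all $S$ and $u$,
$$\Delta_u^2F\le\frac{j-1-\mathbb EW}{\operatorname{Cov}(W,\mathbf 1\{W\ge j\})}\,(\Delta_uF)^2. \tag{5}$$

**No coins.** Let $p_i=\Pr(\xi=i)$ and $l=j-1-K(S)$. The identity $\mathbb E[\xi g(\xi)]=\varepsilon\mathbb E[g(\xi+1)-g(\xi-1)]$ shows that the covariance is $\varepsilon(p_l+p_{l+1})$ and that $lp_l=\varepsilon(p_{l-1}-p_{l+1})$. By Lemma 1, it suffices that
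$$p_{l-1}-p_l\le\frac{p_l(p_{l-1}-p_{l+1})}{p_l+p_{l+1}}.$$
This is equivalent to $p_{l-1}p_{l+1}\le p_l^2$, which holds because convolution preserves log-concavity.

**One more coin.** Use Lemma 2 with $q_0=0$ and $q_1=e_x$. Its endpoint hypotheses are (5) at $S$ and at $S+e_x$. Let $W_s$ include the new coin of probability $s$, and set
$$P_s=\mathbb E(W_s-j+1)_+,\qquad R_s=\mathbb E(j-1-W_s)_+ .$$
Both are positive and affine in $s$. The first is nondecreasing and the second is nonincreasing. The coefficient in (5) is
$$k_s=\frac{R_s-P_s}{C_s},\qquad C_s=(1-f_s)P_s+f_sR_s.$$
With $D_s=(1-\tau)P_s+\tau R_s>0$, we obtain
$$1+k_s\delta_s=\frac{D_s}{C_s}>0,\qquad \eta_s=\frac{R_s-P_s}{D_s}.$$

The function $\eta_s$ is increasing in $R_s/P_s$, so $\eta_s'\le0$. Couple $W_0$ and $W_1$ through the same $X$ and $\xi$, and let $N=W_1-W_0\in\{0,1\}$. Since $\tau=\Pr(W_1\ge j)$,
$$D_s'=\mathbb E\big[N\mathbf 1\{W_1\ge j\}\big]-\tau\,\mathbb EN=\operatorname{Cov}\big(N,\mathbf 1\{W_1\ge j\}\big).$$
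By submodularity, $N$ is a nonincreasing function of the old coins. The probability $\Pr(W_1\ge j\mid X)$ is nondecreasing in them. Oppositely monotone functions of independent coins have nonpositive covariance (Harris, 1960), so $D_s'\le0$.

As $\eta_s$ is a ratio of affine functions, $\eta_s''=-2\eta_s'D_s'/D_s\le0$. Lemma 2 completes the induction.

**Poisson limit.** Take $n$ coins of probability $\lambda_x/n$ for each $x$. Let $n\to\infty$ and then $\varepsilon\to0$. All moments in (5) converge, because $K(X)\le|X|$. Differentiating a Poisson expectation in $\lambda_x$ applies $\Delta_x$, so (3) follows.

Lemma 1 shows that $m$ is concave, so $\{m\ge j-1\}$ is convex. This set is also closed under increasing the intensities. Unless $Z$ vanishes identically, $0<Z<1$ at all positive intensities. Concavity on the whole set now follows from (3) by continuity.

**Equality for coverage.** Categories are covered independently with probabilities $\pi_x=1-e^{-\lambda_x}$. Moving $\lambda$ in direction $\pi$ changes $\pi_x$ at rate $\pi_x(1-\pi_x)$. The derivative of the probability of any coverage event is therefore its covariance with $K$. Since $\partial_xZ=\Pr(K=j-1,\ x\text{ uncovered})$,
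$$\nabla^2Z\,\pi=(j-1-m)\nabla Z,\qquad \pi^\top\nabla Z=\operatorname{Cov}(K,\mathbf 1\{K\ge j\})>0.$$
These identities prove the remaining claims of Theorem 2. ∎

## D THE SHARP INEQUALITY FOR IID BATCHES

### D.1 A one-variable convexity lemma

For $2\le j\le M$, put $G=B_{M,j}$, $G_1=B_{M-1,j-1}$ and $G_0=B_{M-1,j}$. Conditioning on one trial gives
$$H(t,c):=cG_1(t)+(1-c)G_0(t)=G(t)+\frac{c-t}MG'(t). \tag{6}$$

**Lemma 4.** *For $c>0$, the function $\Theta(t,c)=G_1^{-1}(H(t,c))$ is convex in $t$ on $\{t\in(0,1):0<H(t,c)<1\}$.*

*Proof.* Put $a=j-2$ and $b=M-j$. If $b=0$, then $\Theta$ is linear in $t$. Assume $b\ge1$. With $s=t/(1-t)$,
$$G_1'(t)\propto t^a(1-t)^b,\qquad H_t=cG_1'(t)(1+hs),\qquad h=\frac{(1-c)b}{c(a+1)}.$$
Since $H(0,c)=0$ and $H(1,c)=1$, the stated domain is an interval on which $\Theta$ is strictly increasing.

Suppose convexity fails. Raising a chord slightly gives an increasing line $\ell(t)=\beta(1-t)+\gamma t$ such that $\ell-\Theta$ has signs $+,-,+$ at three increasing points. Here $\beta<1$ and $\gamma>0$.

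Extend $G_1$ by 0 and 1 outside $[0,1]$, and put $Q=G_1\circ\ell-H$. Then $Q$ has the same three signs and $Q(1)\le0$. So $Q'$ takes the signs $-,+,-$ in this order. Except at two points at most, $Q'$ has the sign of $\Pi(s)-(1+hs)$, where
$$\Pi(s)=C(1-\rho/s)_+^a(1+ks)_+^b,\qquad \rho=-\frac\beta\gamma,\qquad k=\frac{1-\gamma}{1-\beta},$$
with $C>0$ and the convention $y_+^0=\mathbf 1\{y>0\}$.

**Case $\beta\ge0$.** If $k\ge0$, then $\Pi$ is a Laurent polynomial with nonnegative coefficients. If $k<0$, it is a product of nonnegative, nonincreasing convex functions. Either way, $\Pi-(1+hs)$ is convex and cannot take the signs $-,+,-$.

**Case $\beta<0$.** Now $Q(0)=0$, so $Q'$ takes the signs $+,-,+,-$ at some $s_1<s_2<s_3<s_4$. The last sign forces $1+hs>0$ on $(0,s_4]$. The interval $J=\{s\in(\rho,s_4]:1+ks>0\}$ contains $s_1,s_2,s_3$.

On $J$, let $R=\log(\Pi/(1+hs))$. Either $R(s_4)<0$, or $R\to-\infty$ at the right end of $J$. Thus $R'$ takes the signs $-,+,-$. However,
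$$sR'(s)=\frac{a\rho}{s-\rho}+\frac{bks}{1+ks}-\frac{hs}{1+hs}.$$
If $k<0<h$, this is decreasing. If $h<0<k$, it is positive. If $kh\ge0$, multiplying by $(1+ks)(1+hs)>0$ gives
$$\frac{a\rho(1+k\rho)(1+h\rho)}{s-\rho}+(b-1)khs^2+\text{an affine function},$$
which is convex on $J$. Each possibility excludes the signs $-,+,-$. ∎

### D.2 Proof of Theorem 3

**Smoothing.** Let $\kappa_{M,j}=\big(B_{M,j}''/(B_{M,j}')^2\big)\circ B_{M,j}^{-1}$. For $j\ge2$ it tends to $+\infty$ at zero. We can therefore choose $0<w_0<\dots<w_{j-1}<1$, with $w_{j-1}$ arbitrarily small, such that
$$\kappa_{M-k,j-k}(w_k)(w_{k+1}-w_k)^2\ge1\qquad(0\le k\le j-2). \tag{7}$$
Set $w_k=1$ for $k\ge j$, and write $Z(p)=\mathbb E_{p^M}w_K$.

We prove by induction on $j$, for all $M\ge j$, all such weights and all rank statistics, that $t(p)=B_{M,j}^{-1}(Z(p))$ is concave on $\{p\ge0:|p|<1\}$. The theorem follows by continuity as $w_{j-1}\to0$.

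Outcomes of rank zero act as blanks, so we discard them. If $j=1$, then $1-Z=(1-w_0)(1-|p|)^M$ and $t$ is affine. Let $j\ge2$. Since $0<Z<1$, the function $t$ is smooth.

**The origin.** Subscripts $u$ denote directional derivatives. At $p=0$, Lemma 1 and (7) give
$$Z_{uu}\le M^2u(\Omega)^2\le\kappa_{M,j}(w_0)Z_u^2 .$$
This implies $t_{uu}(0)\le0$.

**Contraction.** Fix $x\in\Omega$ and put $\mathcal D_x=(e_x-p)\cdot\nabla$. The expectation of $w_K$, given that the first draw is $x$, equals
$$Z^x=Z+\frac1M\mathcal D_xZ=H(t,c),\qquad c=t+\mathcal D_xt,$$
by (6). The contracted statistic $K(\cdot+e_x)-1$ and the shifted weights satisfy the induction hypothesis for $(M-1,j-1)$. Hence $\Theta(t(p),c(p))$ is concave:
$$0\ge\Theta_{tt}t_u^2+2\Theta_{tc}t_uc_u+\Theta_{cc}c_u^2+\Theta_tt_{uu}+\Theta_cc_{uu}. \tag{8}$$
Here $\Theta_c>0$, $c_u=\mathcal D_xt_u$ and $c_{uu}=\mathcal D_xt_{uu}-t_{uu}$.

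Let $u$ be a unit eigenvector of $\nabla^2t(p)$ with eigenvalue $\theta$. Then $t_{uu}=\theta$ and $c_u=\theta\langle u,e_x-p\rangle$. If $c>0$, Lemma 4 gives $\Theta_{tt}\ge0$, so (8) implies
$$\mathcal D_xt_{uu}\le C|\theta|, \tag{9}$$
with $C$ locally bounded in $p$.

**Propagation along rays.** Fix a probability vector $q$, and let $\theta(s)$ be the largest eigenvalue of $\nabla^2t(sq)$. It is locally Lipschitz on $[0,1)$, and $\theta(0)\le0$.

Suppose $\theta\le0$ on $[0,s_*]$ with $s_*<1$. At $p=s_*q$, concavity along the ray and monotonicity of $t$ give
$$c=t-p\cdot\nabla t+\partial_xt\ge t(0)>0\qquad\text{for every }x.$$
So (9) holds near this point. On the ray, $\sum_xq_x\mathcal D_x=(1-s)\partial_s$. Wherever $\theta$ is differentiable, $\theta'=\partial_st_{uu}$ for a top unit eigenvector $u$ held fixed.

Averaging (9) therefore gives $\theta'\le C'|\theta|$ almost everywhere near $s_*$. By Grönwall's inequality, $\theta\le0$ slightly beyond $s_*$. By continuity, it follows that $\theta\le0$ on all of $[0,1)$. Every point of the domain lies on such a ray, which completes the induction. ∎
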